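\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rmq}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{The asymptotic variance of averaged stochastic gradient algorithms can be unattainable in Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Godichon-Baggioni (2017) stated a Central Limit Theorem for averaged stochastic gradient algorithms in Hilbert spaces, with the usual sandwich variance $\Sigma$, when the second moment of the gradient is continuous for the Frobenius norm. We show that this statement is false in infinite dimension, and that changing the estimator cannot repair it. Under its assumptions, with moments of all orders, the quadratic mean error of the averaged algorithm is at most $(\tr\Sigma+\Delta+o(1))/n$, where $\Delta$ measures a discontinuity of the trace. We then build a model satisfying all these assumptions, with non-convex losses and a strongly convex objective, in which no estimator improves on this constant. For each estimator and almost every parameter, the normalized error is not even tight. With convex losses, differentiable in the sense of Gateaux only, almost the same excess error is unavoidable at all large sample sizes. Finally, for a class of strongly convex problems in dimension $d$, the corresponding minimax excess is of order $\min(d,n)/n^{2}$.
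\end{abstract}

\section{Introduction}

With functional or high dimensional data, one would like guarantees that do not depend on the dimension. It is then natural to work in a separable Hilbert space $H$, and to estimate
\[
m:=\arg\min_{h\in H}G(h),\qquad G(h):=\E[g(X,h)],
\]
from independent copies of $X$. The stochastic gradient algorithm \citep{RM51} and its average $\overline m_n$ \citep{Rup88,PJ92} do this in one pass. In finite dimension, under regularity conditions, $\sqrt n(\overline m_n-m)$ is asymptotically Gaussian with the sandwich variance $\Sigma$, and this variance is optimal \citep{DR21}. Limit theorems in Hilbert spaces go back at least to \citet{Walk77}, and \citet{CCZ13} proved one for the geometric median.

\citet{GB17} proposed a general Hilbert space theory in two steps. The first is a Central Limit Theorem for locally strongly convex objectives. Apart from moment bounds, its only condition on the noise is that the second moment operator of the gradient be continuous at $m$ for the Frobenius norm. The second is a recursive estimator of $\Sigma$ in the same norm, with a view to online confidence balls. The second step has been much studied in finite dimension \citep{CLTZ20,ZCW23,WZLW26}, and \citet{NH26} obtained its minimax rate for estimators based on the trajectory. We examine the first step. Under these assumptions, does $\Sigma$ describe the error of $\overline m_n$, or at least the error of some estimator?

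Both answers are negative. Noise of unit size spread over $d$ directions has a covariance with trace $1$ and Frobenius norm $d^{-1/2}$. Frobenius continuity thus allows the trace to jump at $m$, by an amount $\Delta$ defined in (\ref{defect}). We first prove that
\begin{equation}\label{intro}
\limsup_{n\to\infty}n\,\E\|\overline m_n-m\|^2\le\tr\Sigma+\Delta ,
\end{equation}
and we determine exactly when $\overline m_n$ satisfies the Central Limit Theorem. A short example then refutes Theorems 3.1 and 3.2 of \citet{GB17}, in the numbering of the arXiv version.

Our main results show that the term $\Delta$ can belong to the statistical problem itself. We construct a model, fixed independently of $n$ and satisfying every assumption of \citet{GB17}, in which no estimator improves on (\ref{intro}) and no estimator has a tight normalized error, except on a null set of parameters. This covers estimators that store the sample and inspect each function $g(X_i,\cdot)$ entirely. The losses in this model are not convex, although $G$ is strongly convex. A second model has convex, Gateaux differentiable losses, and forces an excess error $(1-\epsilon)\Delta/n$ at all large sample sizes. Losses that are both convex and Fr\'echet differentiable at $m$ have $\Delta=0$, so the two applications in \citet{GB17} keep the Central Limit Theorem for $\overline m_n$.

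Section \ref{sec:ass} states the assumptions and defines $\Delta$. Section \ref{sec:algo} describes the behavior of the algorithms. The lower bounds are stated in Section \ref{sec:low}, after a discussion of earlier ones. Section \ref{sec:app} deals with confidence balls and with large finite dimensions. Section \ref{sec:proofs} and the Appendix contain the proofs.

\section{Assumptions}\label{sec:ass}

Let $X$ take values in a measurable space $\mathcal X$, and let $g:\mathcal X\times H\to\R$ be measurable. The objective $G$ is always convex, but the losses $g(x,\cdot)$ need not be. We write $\|\cdot\|_F$ for the Frobenius (Hilbert--Schmidt) norm, $a\otimes b$ for the operator $\langle a,\cdot\rangle b$, and $\preceq$ for the order on self-adjoint operators. Let
\[
\varphi(h):=\E[\nabla_hg(X,h)\otimes\nabla_hg(X,h)].
\]
The following conditions are those of \citet{GB17}, with moments of all orders and with a Hessian defined everywhere.
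\begin{itemize}
\item[\textbf{(A1)}] At each $h$, the loss $g(X,\cdot)$ is almost surely Fr\'echet differentiable and $\E[\nabla_hg(X,h)]=\nabla G(h)$. There is a point $m$ with $\nabla G(m)=0$.
\item[\textbf{(A2)}] $G$ is of class $C^2$, and its Hessian $\Gamma_h$ is bounded on bounded sets.
\item[\textbf{(A3)}] For some $\lambda>0$ and all $h$ near $m$, $\Gamma_h$ has an orthonormal eigenbasis and $\Gamma_h\succeq\lambda I_H$.
\item[\textbf{(A4)}] $\|\nabla G(h)-\Gamma_m(h-m)\|\le C\|h-m\|^2$ for $h$ near $m$.
\item[\textbf{(A5)}] For each integer $q\geq1$, $\E\|\nabla_hg(X,h)\|^{2q}\le L_q(1+\|h-m\|^{2q})$ on $H$.
\item[\textbf{(A6a)}] $\|\varphi(h)-\varphi(m)\|_F\to0$ as $h\to m$.
\item[\textbf{(A6b)}] $\|\varphi(h)-\varphi(m)\|_F\le C\|h-m\|$ for $h$ near $m$.
\end{itemize}
We also use a weaker form of \textbf{(A1)}.
\begin{itemize}
\item[\textbf{(A1')}] Assumption \textbf{(A1)} holds with Gateaux in place of Fr\'echet differentiability.
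\end{itemize}
For a continuous convex loss, Gateaux differentiability means that the subgradient is unique. In finite dimension, it then implies Fr\'echet differentiability.

The asymptotic variance is $\Sigma:=\Gamma_m^{-1}\varphi(m)\Gamma_m^{-1}$. We define the \emph{trace defect} by
\begin{equation}\label{defect}
\Delta:=\limsup_{h\to m}\tau(h)-\tau(m),\qquad \tau(h):=\E\|\Gamma_m^{-1}\nabla_hg(X,h)\|^2 .
\end{equation}
Note that $\tau(m)=\tr\Sigma$, and that $\Delta$ is finite by \textbf{(A5)}. Under \textbf{(A6a)}, each diagonal entry of $\Gamma_m^{-1}\varphi(h)\Gamma_m^{-1}$ is continuous at $m$. By Fatou's lemma, $\tau$ is lower semicontinuous at $m$. Hence $\Delta\ge0$, with equality exactly when $\tau$ is continuous at $m$.

\section{The algorithms in the presence of a trace defect}\label{sec:algo}

\subsection{The averaged algorithm}

Let $X_1,X_2,\dots$ be independent copies of $X$. Let $\gamma_n=c_\gamma n^{-\alpha}$ with $c_\gamma>0$ and $1/2<\alpha<1$. From a deterministic $m_1$, set
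\[
m_{n+1}=m_n-\gamma_n\nabla_hg(X_{n+1},m_n),\qquad\overline m_n=\frac1n\sum_{k=1}^nm_k .
\]
The mean defect along the trajectory is $D_n:=n^{-1}\sum_{k=1}^n(\tau(m_k)-\tau(m))$. Throughout, $N$ has law $\mathcal N(0,\Sigma)$.

\begin{theo}\label{th:up}
Assume \textbf{(A1')}, \textbf{(A2)} to \textbf{(A5)}, and \textbf{(A6a)}. Let $U_n:=\sqrt n(\overline m_n-m)$.
\begin{enumerate}
\item In law, $\langle U_n,a\rangle\to\langle N,a\rangle$ for each $a\in H$, and $\|U_n\|^2-D_n\to\|N\|^2$.
\item $U_n\to N$ in law in $H$ if and only if $D_n\to0$ in probability. This holds if $\Delta=0$.
\item $\E\|U_n\|^2=\tr\Sigma+\E D_n+o(1)$, and $\limsup_n\E\|U_n\|^2\le\tr\Sigma+\Delta$.
\end{enumerate}
\end{theo}

\subsection{A first counterexample}

\begin{prop}\label{pr:ex}
Let $\dim H=\infty$, let $\Sigma\ne0$ be a nonnegative trace class operator, and let $\Delta_0>0$. There is a problem with asymptotic variance $\Sigma$, with $G(h)=\frac12\|h\|^2+\mathrm{const}$ and with everywhere Fr\'echet differentiable losses, that satisfies \textbf{(A1)} to \textbf{(A6b)} and for which
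\[
n\|\overline m_n-m\|^2\longrightarrow\Delta_0+\|N\|^2\quad\text{in law}.
\]
Moreover, $\gamma_n^{-1/2}(m_n-m)$ does not converge in law to $\mathcal N(0,\Sigma/2)$.
\end{prop}

\begin{rmq}
This contradicts Theorems 3.2 and 3.1 of \citet{GB17}, respectively. Their proofs use a criterion of \citet{Jak88}, which requires uniformly small tails for the traces of the conditional covariances. The limit in $n$ is taken inside these infinite sums, and convergence in Frobenius norm does not justify this. Our results do not contradict Theorem 4.1 of that paper, on the estimation of $\Sigma$.
\end{rmq}

\section{Lower bounds for all estimators}\label{sec:low}

\subsection{Earlier lower bounds}

The classical bounds of \citet{NY83} and \citet{ABRW12} involve a uniform bound on the noise, and their hard instance depends on $n$. The local minimax bound of \citet{DR21} involves only the noise at $m$, and equals $\tr\Sigma/n$. Averaging attains it under Lipschitz conditions on the stochastic gradients \citep{MB11}. \citet{JP26} identify sample sizes below which no estimator reaches a risk of this order. They work in $\R^d$ with mean square Lipschitz gradients, so the obstruction disappears as $n$ grows. Lower bounds on asymptotic rates of optimization methods are studied by \citet{HJ26}. Our question concerns the constant in front of $1/n$, for arbitrary estimators.

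Two earlier ideas enter our constructions. \citet{RB90} showed that an information bound may be unattainable, by superposing random perturbations at a sequence of scales. In their examples the rate $n^{-1/2}$ itself fails. In ours it is attained, and every continuous linear functional has the predicted limit law. The second idea is to hide the minimizer among exponentially many false ones. \citet{Fel16}, following \citet{SSSS09}, used such false minimizers against empirical risk minimization; see also \citet{BL26}.

\subsection{Optimality of the trace defect}

A \emph{model} consists of a loss $g$, a set $\mathcal M\subset H$ with a probability $\Pi$, and laws $(\PP_m)_{m\in\mathcal M}$ for $X$, such that $m$ minimizes $G$ under $\PP_m$. An \emph{estimator} is a sequence of measurable functions $\widehat m_n$ of $X_1,\dots,X_n$ and of an independent random seed. It may depend on the model. The exceptional null sets below depend on the estimator, as they must.

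\begin{theo}\label{th:fre}
Let $\dim H=\infty$. There are a model and integers $n_k\to\infty$ with the following properties.
\begin{enumerate}
\item Each loss $g(x,\cdot)$ is Fr\'echet differentiable on $H$. For each $m\in\mathcal M$, assumptions \textbf{(A1)} to \textbf{(A6b)} hold, with constants independent of $m$. The objective is strongly convex with a Lipschitz Hessian, $\Gamma_m=I_H$, $\Sigma=0$ and $\Delta\le1$.
\item For each estimator and $\Pi$-almost every $m$,
\[
\liminf_{k\to\infty}\,n_k\|\widehat m_{n_k}-m\|^2\ge1\qquad\PP_m\text{-a.s.},
\]
and the sequence $\sqrt n(\widehat m_n-m)$ is not tight in $H$.
\end{enumerate}
\end{theo}

The next theorem has convex losses and covers all large sample sizes. In exchange, it has \textbf{(A1')} in place of \textbf{(A1)}. Remark \ref{rq:zero} shows that this cannot be avoided.

\begin{theo}\label{th:cvx}
Let $\dim H=\infty$ and $0<\epsilon<1$. There is a model with the following properties.
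\begin{enumerate}
\item Each loss $g(x,\cdot)$ is convex, continuous and Gateaux differentiable on $H$. For each $m\in\mathcal M$, assumptions \textbf{(A1')} and \textbf{(A2)} to \textbf{(A6b)} hold. The objective is of class $C^3$, $\Gamma_m=I_H$, $\Sigma=0$ and $\Delta\le1$.
\item For each estimator and $\Pi$-almost every $m$,
\[
\liminf_{n\to\infty}\,n\|\widehat m_n-m\|^2\ge1-\epsilon\qquad\PP_m\text{-a.s.},
\]
and no subsequence of $\sqrt n(\widehat m_n-m)$ is tight in $H$.
\end{enumerate}
\end{theo}

By Theorem \ref{th:up} and Fatou's lemma, neither theorem can hold with a constant larger than $1$. The choice $\Sigma=0$ is only a normalization.

\begin{cor}\label{cor}
Let $\Sigma_0$ be a nonnegative trace class operator on a separable Hilbert space $H_0$, let $\Delta_0>0$ and let $\dim H=\infty$. There is a model on $H_0\oplus H$ satisfying \textbf{(A1)} to \textbf{(A6b)}, with $\Sigma=\Sigma_0\oplus0$ and $\Delta\le\Delta_0$, such that
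\[
\inf_{(\widehat m_n)}\ \limsup_{n\to\infty}\ n\int\E_m\|\widehat m_n-m\|^2\,d\Pi(m)=\tr\Sigma+\Delta_0 .
\]
The averaged algorithm started at $0$ attains the infimum.
\end{cor}

\begin{rmq}\label{rq:zero}
Under the assumptions of Theorem \ref{th:up}, $\Delta=0$ if $\dim H<\infty$. By uniform integrability, $\Delta=0$ also if $\nabla_hg(X,h)\to\nabla_hg(X,m)$ in probability as $h\to m$. This is the case for convex losses under \textbf{(A1)}. Indeed, with $t=\|h-m\|$ and uniformly over unit vectors $a$,
\[
t\langle\nabla_hg(X,h)-\nabla_hg(X,m),a\rangle\le g(X,h+ta)-g(X,h)-t\langle\nabla_hg(X,m),a\rangle=o(t).
\]
So convexity and Fr\'echet differentiability of the losses together restore the Central Limit Theorem, and neither suffices alone.
\end{rmq}

\section{Applications}\label{sec:app}

\subsection{Application to confidence balls}

Assume the conditions of Theorem \ref{th:up} and $\Sigma\ne0$. Let $q$ be the quantile of order $1-\beta\in(0,1)$ of $\|N\|^2$. Consider the ball with center $\overline m_n$ and squared radius $q/n$. If $\Delta=0$, its coverage tends to $1-\beta$. By Remark \ref{rq:zero}, this applies to logistic regression, and to geometric quantiles when $\PP(X=m)=0$.

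In Proposition \ref{pr:ex} with $\Delta_0\ge q$, the coverage tends to $0$. The ball uses the true $\Sigma$, so estimating $\Sigma$ more accurately does not help. By Theorem \ref{th:up}, the squared radius $(q+D_n)/n$ gives the correct limit. It is not a statistic, since $D_n$ depends on the unknown law.

\subsection{Application to large finite dimensions}

In $\R^d$ the defect vanishes, but the obstruction persists as long as $n$ is of order $d$. For $0\le\sigma\le1$, let $\mathcal C(d,\sigma)$ be the class of problems on $\R^d$ with convex losses satisfying \textbf{(A1)}, such that $G$ is $1$-strongly convex, $\|m\|\le1$, $\tr\varphi(m)\le\sigma^2$, and
\[
\tr\varphi(h)\le5,\qquad\|\varphi(h)-\varphi(m)\|_F\le5\|h-m\|\qquad\text{for }\|h\|\le1 .
\]

\begin{prop}\label{pr:fin}
For all $n,d\ge1$ and $0\le\sigma\le1$, up to absolute constant factors,
\[
\inf_{\widehat m_n}\ \sup_{\mathcal C(d,\sigma)}\E\|\widehat m_n-m\|^2\asymp\frac{\sigma^2}n+\frac{\min(d,n)}{n^2},
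\]
where the estimator may depend on $g$. The lower bound already holds for problems with $G(h)=\frac12\|h-m\|^2+\mathrm{const}$.
\end{prop}

Thus, even for convex losses, these conditions give no bound $\tr\Sigma/n+o(1/n)$ that is uniform in the dimension.

\section{Proofs}\label{sec:proofs}

The constants $c,C>0$ may change from line to line. The derivative $\nabla^jF$ is measured by its norm as a multilinear form.

\subsection{A decomposition of the averaged algorithm}

The next lemma is Theorem 4.3 of \citet{GB16}, where it is stated under \textbf{(A1)}. The Appendix gives a short proof under \textbf{(A1')}.

\begin{lem}\label{le:mom}
Under \textbf{(A1')} and \textbf{(A2)} to \textbf{(A5)}, $\E\|m_n-m\|^{2p}\le K_pn^{-p\alpha}$ for each integer $p\geq 1$. The constant $K_p$ depends only on $p$, the steps, the constants in the assumptions and a bound on $\|m_1-m\|$.
\end{lem}

Let $\xi_{k+1}=\nabla G(m_k)-\nabla_hg(X_{k+1},m_k)$ and $\delta_k=\nabla G(m_k)-\Gamma_m(m_k-m)$. As in \citet{PJ92},
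\[
\Gamma_m(m_k-m)=\frac{m_k-m_{k+1}}{\gamma_k}+\xi_{k+1}-\delta_k .
\]
Sum over $k\le n$. By summation by parts and Lemma \ref{le:mom}, the first terms contribute $O(n^{\alpha/2})$ in $L^2$. Assumptions \textbf{(A4)} and \textbf{(A5)} give $\|\delta_k\|\le C\|m_k-m\|^2$, so the last terms contribute $O(n^{1-\alpha})$. Hence
\begin{equation}\label{lin}
\E\|U_n-n^{-1/2}M_n\|^2\to0,\qquad M_n:=\sum_{k=1}^n\Xi_{k+1},\quad\Xi_{k+1}:=\Gamma_m^{-1}\xi_{k+1}.
\end{equation}

\subsection{Proof of Theorem \ref{th:up}}

The $\Xi_k$ are martingale differences with bounded fourth moments. Burkholder's inequality gives $\E\|M_k\|^4\le Ck^2$. The conditional covariance of $\Xi_{k+1}$ is
\[
R_k=\Gamma_m^{-1}\big(\varphi(m_k)-\nabla G(m_k)\otimes\nabla G(m_k)\big)\Gamma_m^{-1}.
\]
Both $\|R_k\|_F$ and $\tau(m_k)$ are at most $C(1+\|m_k-m\|^2)$. By Lemma \ref{le:mom}, \textbf{(A6a)} and uniform integrability,
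\[
\E\|R_k-\Sigma\|_F^2\to0,\qquad\limsup_n\E D_n\le\Delta,\qquad\E\Big|\frac1n\sum_{k=1}^n\tr R_k-\tr\Sigma-D_n\Big|\to0 .
\]
Since $\E\|M_n\|^2=\sum_{k\le n}\E\tr R_k$, the third assertion follows from (\ref{lin}). The finite dimensional martingale Central Limit Theorem gives $PU_n\to PN$ in law for each orthogonal projection $P$ of finite rank.

Let $P_j$ project on the first $j$ vectors of an orthonormal basis, and let $Q_j=I_H-P_j$. Then
\[
\frac{\|Q_jM_n\|^2}n=\frac1n\sum_{k=1}^n\tr(Q_jR_k)+\frac1n\sum_{k=1}^n\big(\|Q_j\Xi_{k+1}\|^2-\tr(Q_jR_k)\big)+\frac2n\sum_{k=1}^n\langle Q_jM_{k-1},\Xi_{k+1}\rangle .
\]
Since $\tr(P_jR_k)\to\tr(P_j\Sigma)$ in $L^1$, the first term is $D_n+\tr(Q_j\Sigma)+o(1)$ in $L^1$. The other two are sums of martingale differences. The second has variance $O(1/n)$. By the Cauchy--Schwarz inequality, the third has variance at most
\[
\frac4{n^2}\sum_{k=1}^n\E\big[\|Q_jR_kQ_j\|_F\|M_{k-1}\|^2\big]\le C\|Q_j\Sigma Q_j\|_F+o(1).
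\]
As $\Sigma$ is trace class, we obtain with (\ref{lin})
\begin{equation}\label{tail}
\lim_{j\to\infty}\limsup_{n\to\infty}\E\big|\|Q_jU_n\|^2-D_n\big|=0 .
\end{equation}
Write $\|U_n\|^2-D_n=\|P_jU_n\|^2+(\|Q_jU_n\|^2-D_n)$, and let $n$ and then $j$ tend to infinity. This proves the first assertion.

Given the convergence of the projections, $U_n\to N$ in law if and only if $\lim_j\limsup_n\PP(\|Q_jU_n\|>\epsilon)=0$ for each $\epsilon>0$. By (\ref{tail}), this means that $D_n\to0$ in probability. If $\Delta=0$, then $\tau$ is continuous at $m$ and $D_n\to0$ in $L^1$. \qed

\subsection{Proof of Proposition \ref{pr:ex}}

Fix an orthonormal basis $(e_i)$. Take a smooth $\theta$, supported in $[1/2,2]$, with $\sum_{k\ge0}\theta(2^kt)^2=1$ for $0<t\le1$. Let $X=(W,(i_k,\nu_k)_{k\ge0})$ have independent components, with $W\sim\mathcal N(0,\Sigma)$, $i_k$ uniform on $\{1,\dots,4^k\}$ and $\nu_k$ uniform on $[0,2\pi]$. Set
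\[
g(X,h)=\tfrac12\|h-W\|^2+\sqrt{2\Delta_0}\sum_{k\ge0}4^{-k}\theta(2^k\|h\|)\sin\big(4^k\langle e_{i_k},h\rangle+\nu_k\big).
\]
The series is centered, so $G$ is as stated and $m=0$. It is locally finite away from $0$, with a bounded gradient. It is $O(\|h\|^2)$, so it is Fr\'echet differentiable at $0$ with gradient $0$. Thus \textbf{(A1)} to \textbf{(A5)} hold and $\varphi(0)=\Sigma$. For $0<\|h\|\le1$, averaging over the phases gives
\[
\varphi(h)=\Sigma+\Delta_0\sum_k\theta(2^k\|h\|)^2\,4^{-k}P_{4^k}+\Big(1+\Delta_0\sum_k\frac{\theta'(2^k\|h\|)^2}{4^k\|h\|^2}\Big)h\otimes h .
\]
The operator $4^{-k}P_{4^k}$ has trace $1$ and Frobenius norm $2^{-k}$, and only indices with $2^{-k}\le2\|h\|$ contribute. Hence \textbf{(A6b)} holds, and $\tau(h)=\tr\Sigma+\Delta_0+O(\|h\|^2)$ for $h\ne0$.

Since $W$ has no atom, $m_n\ne0$ almost surely for $n\ge2$. So $D_n\to\Delta_0$ in $L^1$, and Theorem \ref{th:up} gives the first claim. Next, $y_n=\E\|m_n\|^2$ satisfies $y_{n+1}=(1-2\gamma_n)y_n+\gamma_n^2\E\tau(m_n)$. Therefore $y_n/\gamma_n\to(\tr\Sigma+\Delta_0)/2$. The variables $\|m_n\|^2/\gamma_n$ are uniformly integrable by Lemma \ref{le:mom}, which excludes the limit $\mathcal N(0,\Sigma/2)$. \qed

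\subsection{Tools for the lower bounds}

Write $H=\bigoplus_{k\ge1}H_k$ with $\dim H_k=d_k<\infty$. Let $h^{(k)}$, $h^{(\ge k)}$ and $h^{(>k)}$ denote the corresponding projections of $h$. The dimensions are always chosen last, and no constant depends on them.

Put $\eta_k=d_k^{-1/4}$. Take independent $W_k\sim\mathcal N(0,I_{H_k}/d_k)$. Let $\zeta_k=W_k$ if $|\|W_k\|^2-1|\le\eta_k$, and $\zeta_k=W_k/\|W_k\|$ otherwise. The law of $\zeta_k$ is rotation invariant, and $\|W_k\|^2$ has variance $2/d_k$. Hence $\E\zeta_k=0$ and
\begin{equation}\label{zeta}
\big|\|\zeta_k\|^2-1\big|\le\eta_k,\qquad\E[\zeta_k\otimes\zeta_k]\preceq\frac2{d_k}I_{H_k},\qquad\PP(\zeta_k\ne W_k)\le2\eta_k^2 .
\end{equation}

In both models, the observation contains $Z_k=m^{(k)}+\zeta_k$ for every $k$. For fixed $h$ and large $d_k$, the quantity $\|h^{(k)}-Z_k\|^2-1$ is very close to $\|h^{(k)}-m^{(k)}\|^2$. The loss can therefore test whether $h^{(k)}$ is near $m^{(k)}$ without carrying more information than $Z_k$. If it is near, the loss turns off the noise of block $k$ and turns on the noise of block $k+1$. The following lemma describes the resulting gradients.

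\begin{lem}\label{le:noise}
Let $t_k>0$ and $\eta_k\le2^{-k}t_k$. Suppose that, for $u=h-m$ near $0$,
\[
\nabla_hg(X,h)=-\sum_kw_k\zeta_k+T,\qquad\E\|T\|^2\le C\|u\|,
\]
with random weights such that $w_k\ge0$, $\sum_kw_k\le1$, and $w_k=0$ whenever $\|u\|<t_k$. Then $\nabla_hg(X,m)=0$ almost surely, \textbf{(A6b)} holds, and $\limsup_{h\to m}\tr\varphi(h)\le1$.
\end{lem}

\begin{proof}
The first claim is the case $u=0$. We have $w_k\le\|u\|/t_k$. By orthogonality, $\|\sum_kw_k\zeta_k\|^2\le\sum_kw_k(1+\eta_k)\le1+\|u\|$, which gives the last claim. By Jensen's inequality,
\[
0\preceq\varphi(h)\preceq2\|u\|\sum_kt_k^{-1}\E[\zeta_k\otimes\zeta_k]+2\E[T\otimes T].
\]
The Frobenius norm is monotone on nonnegative operators, and $\|\E[\zeta_k\otimes\zeta_k]\|_F\le2\eta_k^2$. Hence $\|\varphi(h)\|_F\le C\|u\|$.
\end{proof}

The next lemma is a form of the sphere packing argument of \citet{Sha49}. It is proved in the Appendix.

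\begin{lem}\label{le:gauss}
Let $\mu$ be a random vector of $\R^d$ with $\|\mu\|\le r$. Suppose that, for some $s\ge0$, $\PP(\|\mu-x\|\le t)\le((t+s)/r)^d$ for all $x$ and $t>0$. Given $\mu$, observe $n$ independent vectors with law $\mathcal N(\mu,I/d)$. Let $\widehat\mu$ be a function of these vectors and of an independent seed. If $k\ge6$, $\sqrt n\,r\ge k$ and $\sqrt n\,s\le1/k$, then
\[
\PP\big(\sqrt n\|\widehat\mu-\mu\|\le1-5/k\big)\le3k^2/d .
\]
\end{lem}

Finally, fix a smooth odd function $\kappa$, concave on $\R_+$, with $\kappa(t)=t$ on $[0,1]$ and $\kappa(t)=2$ for $t\ge3$. For $F:H\to\R$, let
\[
|F|_R:=\max_{0\le j\le3}\ \sup_{\|h\|\le R}\|\nabla^jF(h)\| .
\]

\subsection{Proof of Theorem \ref{th:fre}}

\textbf{The model.} Let $r_1$ be a small absolute constant. Put $r_{k+1}=r_k^{10}$, $s_k=r_k^{4/3}$ and $s_0=1$. Let $\Theta_k$ be a maximal subset of the closed ball of radius $r_k$ in $H_k$ whose points are at distance at least $s_k$ from each other. Let $\mathcal M=\{m:m^{(k)}\in\Theta_k\text{ for all }k\}$. Under $\Pi$ the blocks are independent, and $m^{(k)}$ is the point of $\Theta_k$ nearest to a uniform point of the ball. By maximality, these two points are within $s_k$. So $m^{(k)}$ satisfies the hypothesis of Lemma \ref{le:gauss} with $(r,s)=(r_k,s_k)$.

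The observation is $X=(Z_k)_k$, with values in $\mathcal X=\prod_k\{z\in H_k:\|z\|\le2\}$. For $x=(z_k)_k$, define the sets of candidates
\[
A_k=\{c\in\Theta_k:\|c-z_k\|^2\le1+\eta_k\}.
\]
Under $\PP_m$, the set $A_k$ always contains $m^{(k)}$. Let $\vartheta:\R_+\to[0,1]$ be smooth, equal to $1$ on $[0,1/8]$ and to $0$ on $[1/4,\infty)$. For $c\in\Theta_k$, let $\theta_{k,c}(h)=\vartheta(\|h^{(k)}-c\|/s_k)$. For fixed $k$, these functions have disjoint supports. Put
\[
\omega_k=1-\sum_{c\in A_k}\theta_{k,c},\qquad\chi_k=\sum_{c\in A_k}\vartheta\big(4\|h^{(k)}-c\|/s_k\big),\qquad\pi_k=\prod_{j<k}\chi_j,
\]
and $\lambda_k=2r_k(r_k^2+\|h^{(k)}\|^2)^{1/2}$. The loss is
\[
g(x,h)=\tfrac12\|h\|^2+\vartheta(\|h\|)\sum_k\pi_kv_k,\qquad
v_k=-\sum_{c\in A_k}\theta_{k,c}\langle c,h\rangle-\omega_k\lambda_k\,\kappa\Big(\frac{\langle z_k,h\rangle}{\lambda_k}\Big).
\]

\medskip\noindent\textbf{Deterministic bounds.} Each $\pi_k$ and $v_k$ is smooth, and $|v_k|_1$ is bounded in terms of $r_k$ alone. With an absolute constant $C$,
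\begin{equation}\label{amp}
|v_k(h)|\le Cr_k(r_k+\|h^{(k)}\|),\qquad\|\nabla^j\pi_k\|\le Cs_{k-1}^{-j}\quad(j\le3).
\end{equation}
Where $\nabla\theta_{k,c}\ne0$ we have $\|h^{(k)}\|\le2r_k$. So the terms of $\nabla v_k$ containing $\nabla\theta_{k,c}$ are $O(r_k^2/s_k)=O(s_k^{1/2})$. Moreover $\|\nabla\lambda_k\|\le2r_k$, the function $\kappa(t)-t\kappa'(t)$ is bounded, and $r_k/s_{k-1}\le s_k^{1/2}$. Thus, for $\|h\|\le1$,
\begin{equation}\label{gradf}
\nabla(\pi_kv_k)=-w_kz_k+O(s_k^{1/2}),\qquad w_k:=\pi_k\omega_k\,\kappa'\big(\langle z_k,h\rangle/\lambda_k\big)\in[0,1].
\end{equation}
At most one $w_k$ is nonzero, since $\omega_k\ne0$ implies $\chi_k=0$.

\medskip\noindent\textbf{Fr\'echet differentiability.} Fix $x$ and $h$. Suppose first that some $h^{(j)}$ is at distance more than $s_j/16$ from every point of $A_j$. Then the series has finitely many nonzero terms near $h$, and it is smooth there.

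Otherwise, each $h^{(k)}$ is within $s_k/16$ of some $c_k\in A_k$. If $\|a\|\le s_k/16$, then $v_k(h+a)-v_k(h)=-\langle c_k,a\rangle$. If $\|a\|>s_k/16$, then (\ref{amp}) bounds this difference by $Cr_k(r_k+\|a\|)\le Cs_k^{1/2}\|a\|$. Using (\ref{amp}) also for the increment of $\pi_k$, we get
\[
|(\pi_kv_k)(h+a)-(\pi_kv_k)(h)|\le Cs_k^{1/2}\|a\|\qquad\text{for all }a\in H .
\]
These constants are summable, so the series is Fr\'echet differentiable at $h$, term by term. In both cases, (\ref{gradf}) gives $\|\nabla_hg(x,h)\|\le\|h\|+C$. This proves \textbf{(A5)} and allows differentiation under the expectation.

\medskip\noindent\textbf{The objective.} Fix $m\in\mathcal M$ and $\|h\|\le1$, and take $d_k$ so large that $\eta_k\le s_k^2/4$. At most one $c\in\Theta_k$ is within $s_k/4$ of $h^{(k)}$. If $c\ne m^{(k)}$, then $c\in A_k$ implies
\[
2\langle\zeta_k,c-m^{(k)}\rangle\ge s_k^2-2\eta_k\ge s_k^2/2 .
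\]
Likewise, $|\langle Z_k,h\rangle|\ge\lambda_k$ implies $|\langle\zeta_k,h\rangle|\ge\lambda_k/2$. By (\ref{zeta}), both events have probability at most $C(r_k)/d_k$. Outside them, on a neighborhood of $h$,
\[
v_k=-\langle m^{(k)},\cdot\rangle-(1-\theta_{k,m^{(k)}})\langle\zeta_k,\cdot\rangle .
\]
The last term and its derivatives are centered. Both sides have derivatives up to order $3$ bounded in terms of $r_k$. It follows that $|\E v_k+\langle m^{(k)},\cdot\rangle|_1\le C(r_k)/d_k$, and so $|\E v_k|_1\le2r_k$ for large $d_k$.

Since $\pi_k$ and $v_k$ are independent, $G-\frac12\|\cdot\|^2=\vartheta(\|\cdot\|)\sum_k\E\pi_k\,\E v_k$. This function vanishes outside the unit ball. By (\ref{amp}), the series converges in $C^3$, and
\[
\big|G-\tfrac12\|\cdot\|^2\big|_1\le C\sum_kr_ks_{k-1}^{-3}\le C\sum_kr_k^{3/5}\le\tfrac12
\]
for small $r_1$. So $\frac12I_H\preceq\Gamma_h\preceq\frac32I_H$ on $H$, and the Hessian is Lipschitz. We may assume $\|m\|<1/16$. For $h$ near $m$, the operator $\Gamma_h-I_H$ is then a limit of finite rank operators, so $\Gamma_h$ has an orthonormal eigenbasis.

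Put $t_k=s_k/32$. On the ball $\|h-m\|<t_k$ we have $\pi_kv_k=-\langle m^{(k)},\cdot\rangle$ and $w_k=0$. Differentiating term by term gives $\nabla G(m)=0$ and $\Gamma_m=I_H$. Thus \textbf{(A1)} to \textbf{(A4)} hold.

\medskip\noindent\textbf{The noise.} Let $u=h-m$ with $\|u\|<1/16$. By (\ref{gradf}) and the previous paragraph,
\[
\nabla_hg(X,h)=u-\sum_kw_k\zeta_k+\sum_{k:\,t_k\le\|u\|}O(s_k^{1/2})=-\sum_kw_k\zeta_k+O(\|u\|^{1/2}).
\]
For large $d_k$, Lemma \ref{le:noise} gives \textbf{(A6b)}, $\Sigma=0$ and $\Delta\le1$. All constants are independent of $m$.

\medskip\noindent\textbf{The lower bound.} Let $n_k=\lceil k^2r_k^{-2}\rceil$, so that $\sqrt{n_k}\,s_k\le1/k$ for large $k$. Draw $m$ from $\Pi$. In the first $n_k$ observations, replace each copy of $\zeta_k$ by the corresponding $W_k$, and extend the estimator by $0$ outside its domain. The sample changes with probability at most $2n_k\eta_k^2$. The other blocks are independent of block $k$, so they act as a seed. By Lemma \ref{le:gauss}, for large $k$,
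\[
\PP\big(\sqrt{n_k}\,\|(\widehat m_{n_k}-m)^{(k)}\|\le1-5/k\big)\le2n_k\eta_k^2+3k^2/d_k .
\]
Take $d_k$ so large that this bound is summable. By the Borel--Cantelli lemma and Fubini's theorem, for $\Pi$-almost every $m$,
\[
\liminf_k\sqrt{n_k}\,\|(\widehat m_{n_k}-m)^{(k)}\|\ge1\qquad\PP_m\text{-a.s.}
\]
This also excludes tightness, since $\|h^{(k)}\|\to0$ uniformly on compact sets. \qed

\subsection{Proof of Theorem \ref{th:cvx}}

We replace the products above by nested smooth maxima. These make the loss flat in block $k$ near $m^{(k)}$. The missing curvature is supplied by rare observations that reveal $m^{(k)}$. We first build one such \emph{chain} of blocks, and then interleave several chains.

\medskip\noindent\textbf{One chain.} Let $r_k>0$, and let $\rho_k>0$ be decreasing. Put $p_k=\rho_k^{1/2}$, $t_k=\rho_k^2/10$ and $t_0=1$. We require
\begin{equation}\label{small}
r_k\le2^{-k}t_{k-1},\qquad p_k\le2^{-k},\qquad\eta_k\le\min(r_k,2^{-k}t_k),
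\end{equation}
and condition (\ref{tele}) below. Let $\mathcal M=\{m:\|m^{(k)}\|\le r_k\text{ for all }k\}$. Under $\Pi$, the blocks are independent and uniform on these balls. The observation is $X=(Z_k,B_k,Y_k)_k$. Here the $B_k$ are Bernoulli variables with parameters $p_k$, independent of each other and of the $W_k$, and $Y_k=B_km^{(k)}$. The sample space is given by $\|z_k\|\le1+2r_k$, $b_k\in\{0,1\}$ and $\|y_k\|\le r_k$.

Let $\psi(t)=t$ for $t\le0$ and $\psi(t)=\int_0^{\sqrt{2t}}\kappa$ for $t\ge0$. Then $\psi$ is smooth and concave, $0<\psi'\le1$, and $\psi(t)=t$ for $t\le1/2$. Its derivatives of positive order are bounded. Put
\[
\psi_k(t)=\rho_k^2\psi(t/\rho_k^2),\qquad S_k(a,b)=a-\psi_k(a-b),\qquad J_k(u)=\psi_k(\|u\|^2/2).
\]
The function $S_k$ is convex, and its partial derivatives are nonnegative with sum $1$. It satisfies $b\le S_k(a,b)\le\max(a,b)$, and $S_k(a,b)=b$ if $a-b\le\rho_k^2/2$. The function $J_k(u)=\rho_k^2\int_0^{\|u\|/\rho_k}\kappa$ is convex and equals $\|u\|^2/2$ for $\|u\|\le\rho_k$. Moreover,
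\begin{equation}\label{huber}
\|\nabla J_k(u)\|\le\min(\|u\|,2\rho_k),\qquad\|\nabla^jJ_k(u)\|\le C\rho_k(\rho_k+\|u\|)^{1-j}\quad(0\le j\le3).
\end{equation}
Let $F_k(h)=\frac12(\|h^{(\ge k)}-z_k\|^2-1)$. For $L\ge0$, define smooth, nonnegative, convex functions by
\begin{equation}\label{rec}
g^L_{L+1}=\tfrac12\|h^{(>L)}\|^2,\qquad g_k^L=S_k(F_k,g^L_{k+1})+\frac{b_k}{p_k}J_k(h^{(k)}-y_k)\quad(k=L,\dots,1).
\end{equation}

\medskip\noindent\textbf{The limit loss.} By induction,
\[
0\le g_k^L(h)\le\max\Big(\sup_{j\ge k}F_j(h),\tfrac12\|h^{(\ge k)}\|^2\Big)+2(\|h\|+1)\sum_{j\ge k}p_j .
\]
The right side does not depend on $L$, and it tends to $0$ as $k\to\infty$. Also $|g_i^L-g_i^{L'}|\le|g_k^L-g_k^{L'}|$ for $i\le k\le\min(L,L')$. So $g_i:=\lim_Lg_i^L$ exists pointwise and is convex. The loss is $g(x,\cdot):=g_1$.

Let $\pi_k=\prod_{j<k}\psi_j'(F_j-g^L_{j+1})$ and $w_k=\pi_k-\pi_{k+1}$. These weights are nonnegative, with sum at most $1$. For $k\le L$, block $k$ of $\nabla g_1^L$ is
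\begin{equation}\label{gradc}
(1-\pi_{k+1})h^{(k)}-w_kz_k+\pi_k\frac{b_k}{p_k}\nabla J_k(h^{(k)}-y_k).
\end{equation}
For $k>L$ it is $h^{(k)}$. Hence $\|\nabla g_1^L\|\le\|h\|+4$. The same bound holds for each $g_i^L$, so each $g_i$ is continuous.

As $L\to\infty$, the gradients converge block by block, and therefore weakly. Their limit $V$ is given by (\ref{gradc}), with $g_{j+1}$ in place of $g_{j+1}^L$ in the weights. By dominated convergence, $g_1(h+a)-g_1(h)=\int_0^1\langle V(h+sa),a\rangle ds$. The field $V$ is locally bounded and has continuous blocks, so $\langle V(\cdot),a\rangle$ is continuous. Thus $g(x,\cdot)$ is Gateaux differentiable everywhere, with gradient $V$. The bound on $V$ gives \textbf{(A5)} and allows differentiation under the expectation.

\medskip\noindent\textbf{The noise.} Let $u=h-m$ with $\|u\|\le1$. By (\ref{zeta}) and (\ref{small}),
\[
F_k\le\|u\|^2+2\|u\|+\eta_k+\|m^{(>k)}\|^2\le3\|u\|+2t_k .
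\]
If $\|u\|<t_k$, then $F_j\le\rho_j^2/2$ for all $j\le k$. Since $g_{j+1}\ge0$, we get $\pi_k=\pi_{k+1}=1$ and $w_k=0$. By (\ref{gradc}), $\nabla_hg(X,h)=-\sum_kw_k\zeta_k+T$, where
\[
T^{(k)}=(1-\pi_{k+1})u^{(k)}+(1-\pi_k)m^{(k)}+\pi_k\frac{B_k}{p_k}\nabla J_k(u^{(k)}).
\]
We have $\sum_k(1-\pi_k)\|m^{(k)}\|\le\sum_kr_k\|u\|/t_{k-1}\le\|u\|$. By (\ref{huber}), $\sum_kp_k^{-1}\|\nabla J_k(u^{(k)})\|^2\le2\|u\|\sum_kp_k$. So $\E\|T\|^2\le C\|u\|$, and Lemma \ref{le:noise} applies.

\medskip\noindent\textbf{The objective.} Let $G^L=\E g_1^L$. Then $G^0=\frac12\|\cdot\|^2$, and $G^L\to G$ pointwise by dominated convergence. We bound $|G^k-G^{k-1}|_k$. Below, $C_k$ depends only on $k,\rho_1,\dots,\rho_{k-1}$, and $C_k'$ may also depend on $\rho_k$.

Run (\ref{rec}) from index $k-1$ down to $1$, starting from the value $\frac12\|h^{(\ge k)}\|^2+t$ at index $k$. Call the result $\Phi(h,t)$. This random function is independent of $(\zeta_k,B_k)$. By the chain rule, its derivatives of orders $1$ to $5$ are at most $C_k$ on $\{\|h\|\le k\}\times\R$. Put
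\[
q=\tfrac12\|u^{(k)}\|^2,\qquad J=\psi_k(q),\qquad\beta=B_k/p_k-1,
\]
\[
\ell=\tfrac12\|m^{(k)}\|^2-\langle m^{(k)},h\rangle,\qquad e=\tfrac12(\|\zeta_k\|^2-1)-\langle\zeta_k,u\rangle .
\]
Since $F_k=q+e+\frac12\|h^{(>k)}\|^2$ and $\ell=q-\frac12\|h^{(k)}\|^2$, we have
\[
g_1^{k-1}=\Phi(h,0),\qquad g_1^k=\Phi\big(h,\ \ell+\beta J+e-\psi_k(q+e)+\psi_k(q)\big).
\]
We pass from the first expression to the second in three steps.

\emph{Adding $\ell$.} We have $\Phi(h,\ell)-\Phi(h,0)=\ell\int_0^1\partial_t\Phi(h,s\ell)ds$. Its norm $|\cdot|_k$ is at most $C_kr_k$.

\emph{Adding $\beta J$.} Since $\beta$ is centered and independent of $\Phi$,
\[
\E[\Phi(h,\ell+\beta J)-\Phi(h,\ell)]=\E\Big[\beta^2J^2\int_0^1(1-s)\,\partial_t^2\Phi(h,\ell+s\beta J)\,ds\Big].
\]
A derivative of order at most $3$ of the bracket on the right is a sum of boundedly many terms. Each is at most
\[
C_k|\beta|^i\prod_{l=1}^i\|\nabla^{j_l}J\|,\qquad\text{with }2\le i\le5\text{ and }j_1+\dots+j_i\le3 .
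\]
By (\ref{huber}), the product is at most $C\rho_k^i(\rho_k+\|u^{(k)}\|)^{i-\sum_lj_l}$. The last exponent is at least $-1$, so the product is at most $C_k\rho_k^{i-1}$. Also $\E|\beta|^i\le2p_k^{1-i}$ and $\rho_k/p_k=p_k$. This step therefore contributes at most $C_kp_k$.

\emph{Adding $e$.} Regard the expression for $g_1^k$ as a function $\widetilde\Phi(h,e)$ of two variables. Its derivatives of orders $1$ to $4$ are at most $C_k'$ on $\{\|h\|\le k\}\times\R$. The remaining difference is $e\int_0^1\partial_e\widetilde\Phi(h,se)ds$, where $e$ is affine in $h$ with gradient $-\zeta_k$. Its derivative of order $j\le3$, along fixed unit vectors $a_1,\dots,a_j$, is at most
\[
C_k'\Big(|e|+\sum_{l\le j}|\langle\zeta_k,a_l\rangle|\Big).
\]
By (\ref{zeta}), the expectation is at most $C_k'\eta_k$, uniformly in $h$ and in the $a_l$.

Taking $r_k$ and $\rho_k$ small in terms of $k,\rho_1,\dots,\rho_{k-1}$, and then $d_k$ large, we obtain
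\begin{equation}\label{tele}
|G^k-G^{k-1}|_k\le C_k(r_k+p_k)+C_k'\eta_k\le2^{-k-1}.
\end{equation}
Thus $G^L\to G$ in $C^3$ on bounded sets, where the derivatives are bounded, and $|G-\frac12\|\cdot\|^2|_1\le\frac12$. Note that $\|m\|<1$. Each $G^L-\frac12\|\cdot\|^2$ depends on finitely many coordinates, so $\Gamma_h-I_H$ is compact. For $\|u\|<t_L$,
\[
g_1^L=\sum_{k\le L}\frac{B_k}{2p_k}\|u^{(k)}\|^2+\tfrac12\|h^{(>L)}\|^2 .
\]
Hence $\nabla^2G^L(m)=I_H$ for all $L$, and $\Gamma_m=I_H$. With Lemma \ref{le:noise}, this proves the first assertion of the theorem for one chain.

\medskip\noindent\textbf{Interleaving.} Take an integer $K\ge1/\epsilon$, so that $K\ge2$. Place $K$ independent chains on orthogonal subspaces, and add their losses. The sum has $\varphi\preceq K\sum_i\varphi_i$ and $\tr\varphi=\sum_i\tr\varphi_i$. So it satisfies the first assertion, except that $\Delta\le K$.

Renumber the blocks so that level $k$ of chain $i$ has index $j=(k-1)K+i$. Conditions (\ref{small}) and (\ref{tele}) only ask that $r_j$ and $\rho_j$ be small in terms of $j$ and $\rho_{j-K},\rho_{j-2K},\dots$, and that the dimensions be large. We may therefore choose the parameters in the order
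\[
r_1,\dots,r_K,\ \rho_1,\ r_{K+1},\ \rho_2,\ r_{K+2},\ \dots
\]
and the dimensions afterwards. We do this so that $a_j:=j^2r_j^{-2}$ increases and
\[
a_{j+K-1}\big(p_j+2\eta_j^2+3j^2/d_j\big)\le2^{-j}.
\]

Draw $m$ from $\Pi$ and fix $j\ge6$. In the first $\lfloor a_{j+K-1}\rfloor$ observations, replace $(Z_j,B_j,Y_j)$ by $(m^{(j)}+W_j,0,0)$. The sample changes with probability at most $a_{j+K-1}(p_j+2\eta_j^2)$. Apply Lemma \ref{le:gauss} with $s=0$ to the modified sample, and take a union bound over $n$. With probability at least $1-2^{-j}$,
\[
\sqrt n\,\|(\widehat m_n-m)^{(j)}\|\ge1-5/j\qquad\text{for all }n\in[a_j,a_{j+K-1}].
\]
Almost surely, this holds for all large $j$. An integer $n\in[a_l,a_{l+1}]$ belongs to the $K-1$ intervals with $l-K+2\le j\le l$. Hence, for $\Pi$-almost every $m$ and every $i$,
\[
\liminf_nn\|(\widehat m_n-m)^{(\ge i)}\|^2\ge K-1\qquad\PP_m\text{-a.s.}
\]
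In particular, no subsequence is tight. Finally, replace $g(x,h)$ by $g(x,\sqrt Kh)/K$. This divides the minimizer by $\sqrt K$, keeps $\Gamma_m=I_H$, and divides $\Delta$ and the lower bound by $K$. \qed

\appendix

\section{Proof of Corollary \ref{cor}}

Take the model of Theorem \ref{th:fre}, rescaled to the loss $\Delta_0\,g(x,h/\sqrt{\Delta_0})$. On $H_0$, add the independent loss $\frac12\|h^0-X^0\|^2$, where $X^0\sim\mathcal N(m^0,\Sigma_0)$ and $m^0$ has prior $\mathcal N(0,\Sigma_0)$. By independence, the off-diagonal blocks of $\varphi(h)$ are tensor products of mean gradients, so they are $O(\|h-m\|^2)$. The assumptions follow, with the stated $\Sigma$ and bound on $\Delta$.

The Bayes risk for $m^0$ is $\tr\Sigma_0/(n+1)$. For the other component, apply Theorem \ref{th:fre} and Fatou's lemma along $(n_k)$. This gives the lower bound.

The averaged algorithm treats the two components separately. Its error on $H_0$ is a deterministic multiple $O(1/n)$ of $m^0$, plus a centered term whose law does not depend on $m^0$. On $H$, the constants in Lemma \ref{le:mom} are uniform over $\mathcal M$. Thus $n\E_m\|\overline m_n-m\|^2\le C(1+\|m^0\|^2)$. Theorem \ref{th:up} and the reverse Fatou lemma give the upper bound. \qed

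\section{Proof of Proposition \ref{pr:fin}}

\textbf{Upper bound.} Run the stochastic gradient algorithm from $0$, projected on the unit ball, with $\gamma_k=3/(k+2)$. Then $y_k=\E\|m_k-m\|^2$ satisfies $y_{k+1}\le(1-2\gamma_k)y_k+\gamma_k^2\E\tr\varphi(m_k)$. On the unit ball,
\[
\tr\varphi(h)\le\sigma^2+5\sqrt d\,\|h-m\|\le\sigma^2+7d\gamma_k+\|h-m\|^2/\gamma_k .
\]
Hence $y_{k+1}\le\frac{k-1}{k+2}y_k+\gamma_k^2\min(5,\sigma^2+7d\gamma_k)$. Multiplying by $k(k+1)(k+2)$ and summing gives $n^3y_{n+1}\le C\min(n^2,\sigma^2n^2+dn)$. The iterate $m_{n+1}$ uses $n$ observations.

\medskip\noindent\textbf{Lower bound.} For the term $\sigma^2/n$, take $g(X,h)=\frac12\|h-Xe_1\|^2$ with $X\sim\mathcal N(\pm\sigma/\sqrt n,\sigma^2)$. Every test of the sign has average error probability at least $\PP(\mathcal N(0,1)>1)$.

For the other term, let $p=\min(d,n)$ and $Q=[0,1/p]^p\times\{0\}^{d-p}$. Subscripts now denote coordinates. For $m\in Q$, observe $X=(J,T,Y)$, where $J$ and $T$ are independent and uniform on $\{1,\dots,p\}$ and $[0,1/p]$, and $Y=\operatorname{sign}(m_J-T)$. Take the convex loss
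\[
g(X,h)=\big(Y(T-h_J)\big)_++\tfrac12\operatorname{dist}(h,Q)^2 .
\]
Let $\overline h$ be the projection of $h$ on $Q$. The gradient of the first term has mean $\overline h-m$ and second moment $\operatorname{diag}(|\overline h_j-m_j|)$. Therefore $\nabla G(h)=h-m$, and
\[
\varphi(h)=\operatorname{diag}(|\overline h_j-m_j|)-(\overline h-m)\otimes(\overline h-m)+(h-m)\otimes(h-m).
\]
So the problem belongs to $\mathcal C(d,0)$. Draw $m_1,\dots,m_p$ independently and uniformly from $\{0,1/(2n)\}$. Fix $j\le p$. With probability $(1-1/(2n))^n\ge1/2$, no observation has $J=j$ and $T\le1/(2n)$. On this event, the posterior variance of $m_j$ is $1/(16n^2)$. The Bayes risk is thus at least $p/(32n^2)$. \qed

\section{Technical lemmas}

\begin{proof}[Proof of Lemma \ref{le:mom}]
Let $V_n=\|m_n-m\|^2$. By convexity and \textbf{(A3)}, $\langle\nabla G(m_n),m_n-m\rangle\ge c\min(V_n,V_n^{1/2})$. Expanding $\|\cdot\|^{2p}$ to second order and using \textbf{(A5)},
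\[
\E V_{n+1}^p\le(1+C\gamma_n^2)\E V_n^p-c\gamma_n\E\big[V_n^p\min(1,V_n^{-1/2})\big]+C\gamma_n^2\E V_n^{p-1}+C\gamma_n^{2p}.
\]
Since $\sum_n\gamma_n^2<\infty$, all moments of $V_n$ are bounded.

Let $0\le\epsilon<1-\alpha$, and suppose that $\PP(V_n>n^{2\epsilon})$ decays faster than every power of $n$. Splitting on this event and using the Cauchy--Schwarz inequality gives, for large $n$,
\[
\E V_{n+1}^p\le(1-cn^{-\alpha-\epsilon})\E V_n^p+Cn^{-2\alpha}\E V_n^{p-1}+Cn^{-2p\alpha}.
\]
For $0<a<1$, a nonnegative sequence with $y_{n+1}\le(1-cn^{-a})y_n+Cn^{-a-b}$ is $O(n^{-b})$. Induction on $p$ then yields $\E V_n^p=O(n^{-p(\alpha-\epsilon)})$. For $\epsilon>0$, the supposition holds by Markov's inequality. The resulting moment bounds imply the supposition for $\epsilon=0$, which gives the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:gauss}]
Let $\epsilon=1/k$, and write the sample mean as $Y=\mu+\overline W$. The residuals and the seed are independent of $(\mu,\overline W)$. After conditioning on them, $\widehat\mu$ is a function of $Y$.

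By Chebyshev's inequality, $|n\|\overline W\|^2-1|\le\epsilon$ except with probability $2/(d\epsilon^2)$. On this event, the density of $\overline W$ is at most $(nd/2\pi)^{d/2}e^{-d(1-\epsilon)/2}$. Also $Y$ lies in the ball of radius $R=(1+2\epsilon)r$, whose volume is at most $(2\pi eR^2/d)^{d/2}$. For each fixed $y$,
\[
\PP\big(\sqrt n\|\widehat\mu(y)-\mu\|\le1-5\epsilon\big)\le\Big(\frac{1-4\epsilon}{r\sqrt n}\Big)^d .
\]
Integrating the joint law of $(\mu,Y)$ over this event multiplies the three bounds. Their product is
\[
\big((1+2\epsilon)(1-4\epsilon)e^{\epsilon/2}\big)^d\le e^{-d\epsilon}\le\frac1{d\epsilon^2}. \qedhere
\]
\end{proof}

\end{document}
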